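# Which Extragradient-Type Splitting Methods Converge? A Necessary and Sufficient Criterion with Best-Iterate and Last-Iterate Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study splitting methods for $0\in Fx+Tx$, where $F$ is monotone and Lipschitz continuous and $T$ is maximally monotone. Some extragradient-type methods are known to converge for every $T$, while others have been analyzed only for $3$-cyclically monotone $T$. We explain this difference by classifying the stationary methods that use one evaluation of $F$ and one resolvent of $T$ per iteration, with arbitrary geometrically fading memory. For small stepsizes, such a method solves every monotone inclusion at the rate $\mathcal O(1/\sqrt k)$ if and only if it does so for each operator separately and two explicit numbers, its look-aheads, are equal. If they differ, the method diverges on some planar problem for every stepsize. It still converges for $\sigma$-angle-bounded $T$, with admissible stepsize of exact order $1/(L\sqrt\sigma)$. In both cases we prove the same rate for the last iterate. We also show that the two-resolvent extragradient method can diverge for every constant stepsize, and that its optimally tuned worst-case rate on general monotone inclusions is $\Theta(K^{-1/4})$.

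## 1. Introduction

The extragradient method [11] has many descendants, and each comes with its own convergence proof. The survey of Tran-Dinh [22] places these proofs side by side and exposes a division. The forward-reflected-backward and reflected forward-backward methods accept any maximally monotone $T$. The golden ratio, extragradient, and Popov methods are treated under the additional hypothesis that $T$ is $3$-cyclically monotone. This is puzzling, since the survey also shows that methods from the two groups coincide when $T=0$. We ask whether the division is real, and whether one can read from the coefficients of a method which problems it solves.

**Problem statements.** We consider the inclusion
$$\text{find } x^\star\in\mathbb R^p \text{ such that } 0\in Fx^\star+Tx^\star. \tag{NI}$$
Throughout, $F:\mathbb R^p\to\mathbb R^p$ is monotone and $L$-Lipschitz continuous, $T$ is maximally monotone, and a solution exists. We write $J_T:=(\mathbb I+T)^{-1}$. Progress is measured by the residual $w^k:=Fx^k+\xi^k$, where $\xi^k\in Tx^k$ is supplied by the resolvent. A method is *frugal* if it evaluates $F$ once and a resolvent of $T$ once per iteration.

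**Related work.** Frugal methods for (NI) include forward-reflected-backward splitting (FRBS) and its inertial version [15], reflected forward-backward splitting (RFBS) [7, 13], shadow Douglas–Rachford splitting [8], and the golden ratio method (GR) [14]. For mixed variational inequalities, the parameter range of GR was recently extended to $1<\omega<3$ [21].

Last-iterate rates are known for the extragradient, Popov, and reflected gradient methods on variational inequalities [5, 6, 10], and for RFBS on (NI) [22]. The last-iterate rate of GR is stated as open in [22].

Classification theorems for frugal splittings begin with Ryu [19] and were extended to cocoercive forward operators in [1, 17]. Their positive results rest on nonexpansiveness. We know of no necessary and sufficient convergence criterion when $F$ is only monotone and Lipschitz continuous.

Our analysis borrows frequency-domain positivity from Dahlquist's theory of multistep methods [9]. It also uses a multiplier in the spirit of Zames and Falb [24]; see [12] for such multipliers in optimization. Pairs of planar rotations were used as test problems in [19, 20].

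**What does this paper prove?** Each frugal method has two numbers $a$ and $b$, which measure how many steps ahead it evaluates $T$ and $F$. Suppose the method solves the two unsplit problems $0\in Tx$ and $Fx=0$, a property that we characterize explicitly.

- If $a=b$, it solves every instance of (NI).
- If $a\ne b$, it diverges on some instance for every stepsize. It solves all instances with $\sigma$-angle-bounded $T$, and the admissible stepsize has exact order $1/(L\sqrt\sigma)$ as $\sigma\to\infty$. The case $\sigma=1$ is $3$-cyclic monotonicity.
- In both convergent cases, the iterates converge and, for sufficiently small stepsizes, the last iterate has the rate $\mathcal O(1/\sqrt k)$.

These statements form Theorem 4.1, and Table 1 lists some consequences. Theorem 5.1 treats the two-resolvent extragradient method, which is not frugal.

**Table 1.** The criterion applied to known methods, for small stepsizes. The parameters are defined in Section 3.1.

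| Method | $a$ | $b$ | Solves angle-bounded $T$ if | Solves every $T$ iff |
|---|---|---|---|---|
| FRBS or RFBS with weight $\lambda$ | $1$ | $\lambda$ | $\lambda>1/2$ | $\lambda=1$ |
| Shadow Douglas–Rachford | $1$ | $1$ | always | always |
| Past-FBFS with scaling $1/\lambda$ | $\lambda$ | $\lambda$ | $\lambda>1/2$ | $\lambda>1/2$ |
| FRBS with inertia $\vartheta\in[0,1)$ | $\frac{1-2\vartheta}{1-\vartheta}$ | $\frac{1-2\vartheta}{1-\vartheta}$ | $\vartheta<1/3$ | $\vartheta<1/3$ |
| GR with parameter $\omega>1$ | $\frac{\omega}{\omega-1}$ | $\frac1{\omega-1}$ | $\omega<3$ | never |

**What is not covered in this paper?** Our constants are dimension-free but not computed, so we do not obtain the largest stepsize of a particular method. The classification excludes time-varying coefficients and methods with several forward evaluations per iteration, such as Tseng's [23].

**Paper outline.** Section 2 collects the tools. Section 3 proves the convergence results. Section 4 proves their converses and states the classification. Section 5 concerns the two-resolvent method.

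## 2. Background and Preliminary Results

### 2.1 Angle-bounded operators

For $P=(x,\xi)$ and $P'=(x',\xi')$, put
$$q(P,P'):=\langle\xi-\xi',x-x'\rangle,\qquad \Omega(P,P'):=\langle\xi,x'\rangle-\langle\xi',x\rangle .$$
Given $P_i=(x_i,\xi_i)$, write $q_{ij}:=q(P_i,P_j)$. Let $\sigma\ge1$. Following [3], $T$ is *$\sigma$-angle-bounded* if
$$\langle\xi_2-\xi_3,x_3-x_1\rangle\le\sigma q_{12}\qquad\text{for all }P_1,P_2,P_3\in\operatorname{gra}(T). \tag{1}$$
For $\sigma=1$, this is a rearrangement of $3$-cyclic monotonicity. It therefore holds for subdifferentials and normal cones.

We have the identity $\Omega(P_1-P_3,P_2-P_3)=q_{13}+q_{23}-q_{12}+2\langle\xi_2-\xi_3,x_3-x_1\rangle$. Using (1), and exchanging $P_1$ and $P_2$, we obtain
$$|\Omega(P_1-P_3,P_2-P_3)|\le q_{13}+q_{23}+(2\sigma-1)q_{12}. \tag{2}$$

Suppose $T$ is linear and $\langle Tg,h\rangle\le M\sqrt{\langle Tg,g\rangle\langle Th,h\rangle}$ for all $g,h$. Then the left side of (1) is at most $M\sqrt{q_{12}q_{13}}-q_{13}$, so (1) holds with
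$$\sigma=\max\{1,M^2/4\}. \tag{3}$$

### 2.2 Second differences of monotone maps

The next lemma is a two-point case of the transportation formula [4], combined with the bound on enlargements of Lipschitz maps from [16]. We give a direct proof.

**Lemma 2.1.** *For all $y_-,y_0,y_+\in\mathbb R^p$, with $q:=\langle Fy_+-Fy_-,y_+-y_-\rangle$, we have*
$$\|Fy_+-2Fy_0+Fy_-\|\le2\sqrt{Lq}+L\|y_+-2y_0+y_-\|.$$

*Proof.* Let $\bar y:=(y_++y_-)/2$ and $g:=Fy_++Fy_--2F\bar y$. Adding the monotonicity inequalities between $\bar y+h$ and $y_\pm$ gives
$$\langle 2F(\bar y+h)-Fy_+-Fy_-,h\rangle+q/2\ge0 .$$
Hence $\langle g,h\rangle\le2L\|h\|^2+q/2$. Taking $h=g/(4L)$ yields $\|g\|^2\le4Lq$. Finally, $2\|F\bar y-Fy_0\|\le L\|y_+-2y_0+y_-\|$. ∎

### 2.3 Sequences and filters

A finite sequence $g=(g^0,\dots,g^K)$ of vectors is extended by zero to $\mathbb Z$. We write $\langle\cdot,\cdot\rangle_2$ and $\|\cdot\|_2$ for the inner product and norm of $\ell^2(\mathbb Z;\mathbb R^p)$. Let $(Sg)^k:=g^{k-1}$ and $[g]:=\|g-Sg\|_2$. Then
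$$\|g-S^jg\|_2\le|j|\,[g],\qquad \|g^k\|\le\min\{k+1,K-k+1\}^{1/2}[g]\quad(0\le k\le K). \tag{4}$$

Fix $\nu\in(0,1)$. A *filter* is a real power series $h(z)=\sum_{j\ge0}h_jz^j$ with $h_j=\mathcal O(\nu^j)$. It acts by $hg:=\sum_jh_jS^jg$, and $h^*$ denotes the adjoint. From (4) and $\langle g,S^jg\rangle_2=\|g\|_2^2-\frac12\|g-S^jg\|_2^2$, we get
$$\|hg-h(1)g\|_2+\|h^*g-h(1)g\|_2\le C_h[g],\qquad \big|\langle g,hg\rangle_2-h(1)\|g\|_2^2\big|\le C_h[g]^2. \tag{5}$$

For $n\ge1$, let $c_j:=n^{-2}$ for $1\le j<n$ and $c_n:=n^{-2}/2$. Thus $\sum_jc_j\le1/n$ and $\sum_j2jc_j=1$. Define
$$\Lambda_n:=\sum_{j=1}^nc_j(S^j-S^{-j}),\qquad \Pi_n:=\sum_{j=1}^nc_j\sum_{l=1-j}^{j}S^l .$$
The operator $\Lambda_n$ is skew-adjoint, and $\Pi_n$ is a convex combination of shifts. By (4),
$$\|\Lambda_ng\|_2\le\min\{2\|g\|_2/n,\ [g]\},\qquad\|\Pi_n^*g-g\|_2\le n[g]. \tag{6}$$
For $0<|\theta|\le\pi$, the real part of the Fourier symbol of $\Pi_n$ is
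$$\psi_n(\theta)=\cot\frac\theta2\,\sum_jc_j\sin j\theta=\Big(\frac{\sin(n\theta/2)\cot(\theta/2)}n\Big)^2,\qquad 0\le\psi_n(\theta)\le\min\Big\{1,\frac4{n^2\theta^2}\Big\}. \tag{7}$$

## 3. Frugal Splitting Methods for Monotone Inclusions

### 3.1 The class of frugal splitting methods

Let $\alpha,\beta,\gamma,\delta$ be filters such that $\alpha_0>0$, $\gamma_0=\delta_0=0$, and
$$\beta(1)-\alpha(1)=\delta(1)-\gamma(1)=:\kappa. \tag{8}$$
Choose a stepsize $\eta>0$, a point $v^0$, and an arbitrary bounded history $(\xi^j,f^j)_{j<0}$. For $k\ge0$, update
$$\left\{\begin{aligned}
y^k&=v^k-\eta\sum_{j\ge1}(\gamma_j\xi^{k-j}+\delta_jf^{k-j}),&& f^k=Fy^k,\\
x^k&=v^k-\eta\sum_{j\ge0}(\alpha_j\xi^{k-j}+\beta_jf^{k-j}),&& \xi^k\in Tx^k,\\
v^{k+1}&=v^k-\eta(\xi^k+f^k).
\end{aligned}\right. \tag{FS}$$
The second line is one evaluation of $J_{\eta\alpha_0T}$.

Eliminating $v^k$ shows what this template covers. Each query point is the starting point minus a time-invariant linear combination of operator values. The weights converge geometrically, as the values age, to a common positive limit $\eta$. Condition (8) is consistency: constant values $\xi=-f$ produce $x=y$.

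The methods of Table 1 have the following filters $(\alpha,\beta,\gamma,\delta)$. Where a formula is displayed, $f^k=Fy^k$.

- **FRBS with weight $\lambda$.** Here $y^k=x^{k-1}$ and $x^k=J_{\eta T}(x^{k-1}-\eta f^k-\lambda\eta(f^k-f^{k-1}))$. The filters are $(1,\,1+\lambda,\,0,\,\lambda z)$.
- **RFBS with weight $\lambda$.** Here $y^k=x^{k-1}+\lambda(x^{k-1}-x^{k-2})$ and $x^k=J_{\eta T}(x^{k-1}-\eta f^k)$. The filters are $(1,\,1,\,\lambda z,\,\lambda z)$.
- **Shadow Douglas–Rachford** [8]. The filters are $(1,\,1+z,\,0,\,z)$.
- **Past forward-backward-forward splitting (past-FBFS)** [22, Section 5], with scaling factor $1/\lambda$. The filters are $(\lambda,\,1+\lambda,\,(\lambda-1)z,\,\lambda z)$.
- **Inertial FRBS** [15], with stepsize $(1-\vartheta)\eta$ and inertial term $\vartheta(x^{k-1}-x^{k-2})$. With $g:=(1-\vartheta z)^{-1}$, the filters are $(1-\vartheta g,\,1+(1-2\vartheta)g,\,-\vartheta zg,\,(1-2\vartheta)zg)$.
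- **GR** [14], with parameter $\omega$ and stepsize $\lambda\eta$, where $\lambda:=\omega/(\omega-1)$. The filters are $(\lambda,\,\lambda,\,(\lambda-1)z,\,(\lambda-1)z)$.

We call
$$a:=\alpha(1)\qquad\text{and}\qquad b:=\delta(1)$$
the *look-aheads* of the method. When $F=0$ and the motion is slow, $x^k$ lies about $a$ steps ahead of $v^k$. When $T=0$, the point $y^k$ lies about $b$ steps ahead. Our stability condition is
$$a_{\min}:=\min_{|z|=1}\operatorname{Re}\alpha(z)>\tfrac12\qquad\text{and}\qquad b>\tfrac12. \tag{S}$$

For a solution $x^\star$, put $v^\star:=x^\star+\eta\kappa Fx^\star$. The initial distance $R$ is defined by
$$R^2:=\|v^0-v^\star\|^2+\eta^2\sum_{j\ge1}\nu^j\big(\|\xi^{-j}+Fx^\star\|^2+\|f^{-j}-Fx^\star\|^2\big).$$
We say that (FS) **solves** a class of problems if there are $t_0,C>0$ such that
$$\sum_{k\ge0}\|w^k\|^2\le CR^2/\eta^2 \tag{9}$$
for all problems in the class, all solutions, all initializations, and all $\eta$ with $\eta L\le t_0$. This is the $\mathcal O(1/\sqrt k)$ best-iterate rate in the averaged form used in [22].

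In Sections 3 and 4, the constants $c,C>0$ and those in $\mathcal O(\cdot)$ depend only on the filters and $\nu$. They may change from line to line.

### 3.2 Key estimates

We first study the linear part of (FS), with $\eta=1$ and no operators. A *trajectory of size $\rho$* consists of sequences $x,y,\xi,f$ on $\{0,\dots,K\}$ and vectors $v^0,\dots,v^{K+1}$. With $s:=\xi+f$, they are required to satisfy, on $\{0,\dots,K\}$,
$$v^{k+1}=v^k-s^k,\qquad x=v-\alpha\xi-\beta f+e,\qquad y=v-\gamma\xi-\delta f+\bar e,$$
for some $e,\bar e$ with $\|v^0\|+\sum_k(k+1)(\|e^k\|+\|\bar e^k\|)\le\rho$.

Trajectories can be added and subtracted, and their sizes add. A trajectory can also be *delayed by $j$*: apply $S^j$ to $x,y,\xi,f$, restrict to $\{0,\dots,K\}$, and replace $v^k$ by $v^{\max\{k-j,0\}}$. The first $j$ error terms then equal $-v^0$, and the result has size $(j+1)^2\rho$.

**Lemma 3.1.** *Assume (S). For a trajectory of size $\rho$, put*
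$$E^2:=\|v^{K+1}\|^2+\|s\|_2^2,\qquad N:=[f]+\rho,\qquad Q:=\langle\xi,x\rangle_2+\langle f,y\rangle_2 .$$
*There is an integer $n_0$, depending only on the filters, such that*
$$[y]+\|x-y\|_2\le C(E+N), \tag{10}$$
$$Q+cE^2\le C(\|f\|_2^2+\rho^2), \tag{11}$$
$$Q+(a-b)\langle\xi,\Lambda_nx\rangle_2+cE^2\le Cn^2N^2\qquad\text{for all }n\ge n_0. \tag{12}$$

*Proof.* As a sequence, $v$ means $(v^0,\dots,v^K)$. Let $h:=\alpha-\beta-\gamma+\delta$, so that $h(1)=0$. On $\{0,\dots,K\}$,
$$x=v-\alpha s-(\beta-\alpha)f+e,\qquad y-x=(\alpha-\gamma)s-hf+\bar e-e. \tag{13}$$
By (5) and (8), we can write
$$x=v-\kappa f+r,\qquad y=v-\kappa f+\bar r,\qquad\|r\|_2+\|\bar r\|_2\le C(E+N). \tag{14}$$
Since $[v]\le C(E+\rho)$, this proves (10).

Next, we have
$$Q=\langle s,x\rangle_2+\langle f,y-x\rangle_2,\qquad 2\langle s,v\rangle_2=\|v^0\|^2-\|v^{K+1}\|^2+\|s\|_2^2 .$$
Parseval's identity gives $\langle s,\alpha s\rangle_2\ge a_{\min}\|s\|_2^2$. Substituting (13), we get
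$$Q\le\tfrac12\rho^2-\tfrac12\|v^{K+1}\|^2-(a_{\min}-\tfrac12)\|s\|_2^2+C(\|s\|_2+\|f\|_2)(\|f\|_2+\rho).$$
Young's inequality yields (11).

For (12), we estimate the same terms using $[f]$ in place of $\|f\|_2$. By (5),
$$\begin{aligned}
\langle s,(\beta-\alpha)f\rangle_2&=\kappa\langle f,s\rangle_2+\mathcal O(EN),\\
\langle f,(\alpha-\gamma)s\rangle_2&=(a-b+\kappa)\langle f,s\rangle_2+\mathcal O(EN),\\
\langle f,hf\rangle_2&=\mathcal O(N^2).
\end{aligned}$$
Also $|\langle s,e\rangle_2|\le E\rho$, and $|\langle f,\bar e-e\rangle_2|\le[f]\rho$ by (4). Hence
$$Q=-\tfrac12\|v^{K+1}\|^2-\langle s,(\alpha-\tfrac12)s\rangle_2+(a-b)\langle f,s\rangle_2+\mathcal O\big(N(E+N)\big). \tag{15}$$

We now cancel the term $\langle f,s\rangle_2$. Using (14), $\xi=s-f$, (6), and skew-adjointness,
$$\begin{aligned}
\langle\xi,\Lambda_nx\rangle_2&=\langle\xi,\Lambda_nv\rangle_2-\kappa\langle s,\Lambda_nf\rangle_2+\langle s,\Lambda_nr\rangle_2+\langle\Lambda_nf,r\rangle_2\\
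&=\langle\xi,\Lambda_nv\rangle_2+\mathcal O\big(E^2/n+N(E+N)\big).
\end{aligned}$$
For $0\le k\le K$, telescoping gives
$$(\Lambda_nv)^k=(\Pi_ns)^k-\Big(\sum_{j>k}c_j\Big)v^0+\Big(\sum_{j>K-k}c_j\Big)v^{K+1}.$$
The last two terms are supported on the first $n$ and the last $n$ indices, with pointwise norms at most $\rho/n$ and $E/n$. Their pairing with $s$ is at most $E(\rho+E)/\sqrt n$ in absolute value. By (4), their pairing with $f$ is at most $\sqrt n\,[f](\rho+E)$. Applying (6) to $\langle f,\Pi_ns\rangle_2$, we obtain
$$\langle\xi,\Lambda_nx\rangle_2=\langle s,\Pi_ns\rangle_2-\langle f,s\rangle_2+\mathcal O\big(E^2/\sqrt n+nN(E+N)\big). \tag{16}$$

Add $a-b$ times (16) to (15). The remaining quadratic form in $s$ is $-\langle s,(\alpha-\frac12-(a-b)\Pi_n)s\rangle_2$. The real part of the symbol of $\alpha-\frac12-(a-b)\Pi_n$ equals
$$(1-\psi_n)\big(\operatorname{Re}\alpha(e^{i\theta})-\tfrac12\big)+\psi_n\,(b-\tfrac12)+\psi_n\,\big(\operatorname{Re}\alpha(e^{i\theta})-a\big).$$
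Since $\operatorname{Re}\alpha(e^{i\theta})-a=\mathcal O(\theta^2)$, (7) bounds this from below by $\min\{a_{\min},b\}-\frac12-C/n^2$. Choosing $n_0$ large and using Young's inequality proves (12). ∎

### 3.3 Unified convergence analysis

**Theorem 3.1 (best iterate).** *Assume (S) and one of the following:*

*(i) $a=b$, in which case we set $\sigma:=1$ and impose no further condition on $T$;*

*(ii) $T$ is $\sigma$-angle-bounded.*

*If $\eta L\le c/\sqrt\sigma$, then $\{x^k\}$ converges to a solution of (NI), and*
$$\sum_{k\ge0}\|w^k\|^2\le C\sigma R^2/\eta^2 .$$

*Proof.* Replace $F$ by $\eta F(x^\star+\cdot)-\eta Fx^\star$, $T$ by $\eta T(x^\star+\cdot)+\eta Fx^\star$, and $v^k$ by $v^k-v^\star$. We may then assume that $\eta=1$, $F0=0$, $0\in T0$, and $F$ is $t$-Lipschitz, where $t$ is the original $\eta L$.

Fix $K$. The history contributes errors of norm at most $C\nu^kR$ at time $k$. Thus the iterates form a trajectory of size $CR$, and $\langle\xi,x\rangle_2\ge0$, $\langle f,y\rangle_2\ge0$. Since $F0=0$, we have $[f]\le t[y]$. For small $t$, (10) therefore gives
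$$[f]\le Ct(E+R). \tag{17}$$

In case (i), (12) with $n=n_0$ gives $E^2\le C([f]^2+R^2)$.

In case (ii), let $P^k:=(x^k,\xi^k)$ and $n:=\max\{n_0,\lceil2|a-b|\rceil\}$. Applying (2) with $P_3=(0,0)$ gives
$$|\langle\xi,\Lambda_nx\rangle_2|\le\sum_{j=1}^nc_j\sum_{k=j}^K|\Omega(P^k,P^{k-j})|\le\frac2n\langle\xi,x\rangle_2+2\sigma\sum_{j=1}^nc_j\sum_{k=j}^Kq(P^k,P^{k-j}).$$
Apply (11) to the difference between the trajectory and its delay by $j\le n$. Every summand of the corresponding $Q$ is nonnegative by monotonicity. With (4), this yields
$$\sum_{k=j}^Kq(P^k,P^{k-j})\le C([f]^2+R^2).$$
Since $2|a-b|/n\le1$, inequality (12) now gives $E^2\le C\sigma([f]^2+R^2)$.

In both cases, (17) implies $E^2\le C\sigma(t^2E^2+R^2)$. For $t\le c/\sqrt\sigma$, we absorb the first term and use (10) to conclude that, uniformly in $K$,
$$E+[f]+[y]+\|x-y\|_2\le C\sqrt\sigma\,R. \tag{18}$$
The residual bound follows from $\|w^k\|\le\|s^k\|+t\|x^k-y^k\|$. By (4), we also have $\|x^K-x^\star\|\le C\sqrt\sigma R$ for every $K$.

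It remains to prove convergence. By (18), all sequences are bounded, and $s^k$, $x^k-y^k$, and $y^k-y^{k-1}$ tend to zero. Let $x^{k_i}\to\bar x$. Since $\operatorname{gra}(T)$ is closed, $\bar x$ is a solution. For each fixed $j$, we have $f^{k_i-j}\to F\bar x$ and $\xi^{k_i-j}\to-F\bar x$. Hence $v^{k_i}\to\bar x+\kappa F\bar x$ by dominated convergence.

Now regard $k_i$ as the initial time. The initial distance $R_i$ to $\bar x$ tends to zero, and $\sup_{k\ge k_i}\|x^k-\bar x\|\le C\sqrt\sigma R_i$. Thus $x^k\to\bar x$. ∎

To reach the last iterate, we apply (12) to the increments of the iterates. The error term then contains second differences of $Fy^k$, which Lemma 2.1 controls.

**Theorem 3.2 (last iterate).** *Assume (S), and (i) or (ii) of Theorem 3.1. There are $t_\sigma,C_\sigma>0$, depending only on the method and $\sigma$, such that $\eta L\le t_\sigma$ implies*
$$\|w^k\|\le\frac{C_\sigma R}{\eta\sqrt{k+1}}\quad\text{for all }k\ge0,\qquad\text{and}\qquad\|w^k\|=o(1/\sqrt k).$$

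*Proof.* Normalize as before, and take $t$ small enough for Theorem 3.1. Write $\dot g^k:=g^k-g^{k-1}$, and set
$$r_l^2:=\|s^l\|^2+\sum_{j\ge0}\nu^j\big(\|\dot\xi^{l-j}\|^2+\|\dot f^{l-j}\|^2\big).$$
By (18) and the definition of $R$, we have $\sum_{l\ge0}r_l^2\le C_\sigma R^2$. We will show that
$$u_K:=\|s^K\|+\|\dot f^K\|\le C_\sigma r_l\qquad\text{whenever }0\le l<K. \tag{19}$$

*Step 1: increments at every lag.* Fix $l<K$. We work on the window $I:=\{l+1,\dots,K\}$, with $l+1$ as its initial time. Taking differences in (FS) shows that $(\dot x,\dot y,\dot\xi,\dot f,\dot v)$ is a trajectory on $I$ of size $Cr_l$. Indeed, $\dot v^{l+1}=-s^l$, and the increments before the window contribute at most $C\nu^{k-l}r_l$ at time $k$.

For $m\ge1$, add the delays of this trajectory by $0,\dots,m-1$, and mark the result with a superscript $(m)$. It has size $Cm^3r_l$, and
$$x^{(m),k}=x^k-x^{\max\{k-m,\,l\}},$$
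with the same formula for $y$, $\xi$, and $f$. By (4), including the jump at the right end of the window, $[f^{(m)}]\le2m^2[\dot f]$.

Put $Q_m^T:=\langle\xi^{(m)},x^{(m)}\rangle_2$ and $Q^F_m:=\langle f^{(m)},y^{(m)}\rangle_2$. Both are nonnegative. Let $E_m$ be the quantity $E$ for this trajectory. Then (12) gives
$$Q_m^T+Q_m^F+(a-b)\langle\xi^{(m)},\Lambda_nx^{(m)}\rangle_2+cE_m^2\le Cn^2m^6([\dot f]^2+r_l^2). \tag{20}$$

*Step 2: summing over the lags.* Suppose (ii) holds. In this step, let $P^k:=(x^k,\xi^k)$ for $k\ge l$ and $P^k:=P^l$ for $k<l$. Then
$$\langle\xi^{(m)},\Lambda_nx^{(m)}\rangle_2=\sum_{j=1}^nc_j\sum_{k\in I}\Omega(P^k-P^{k-m},\,P^{k-j}-P^{k-j-m}).$$
Each inner summand equals
$$\Omega(P^k-P^{k-m},P^{k-j}-P^{k-m})-\Omega(P^k-P^{k-m},P^{k-j-m}-P^{k-m}).$$
Applying (2) to both terms gives, with $Q_0^T:=0$,
$$|\langle\xi^{(m)},\Lambda_nx^{(m)}\rangle_2|\le2\sigma\sum_{j=1}^nc_j\big(2Q_m^T+2Q_j^T+Q^T_{|m-j|}+Q^T_{m+j}\big).$$

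Let $\pi_m:=2^{-m/n}$ and $W:=\sum_{m\ge1}\pi_mQ_m^T$. This sum is finite because $Q^T_m$ is eventually constant. For $1\le j\le n$,
$$\sum_m\pi_m\le2n,\qquad\sum_{i\le n}Q_i^T\le2W,\qquad\sum_m\pi_mQ^T_{|m-j|}\le3W,\qquad\sum_m\pi_mQ^T_{m+j}\le2W .$$
Since $c_j\le n^{-2}$ and $\sum_jc_j\le1/n$, it follows that
$$\sum_m\pi_m|\langle\xi^{(m)},\Lambda_nx^{(m)}\rangle_2|\le2\sigma(2+8+3+2)\frac Wn=\frac{30\sigma}nW .$$

Choose $n:=\max\{n_0,\lceil30\sigma|a-b|\rceil\}$ and sum (20) with the weights $\pi_m$. The terms containing $\Lambda_n$ are absorbed by $W$. In case (i), those terms are absent. In either case,
$$Q_2^F+E_1^2\le C_\sigma([\dot f]^2+r_l^2). \tag{21}$$

*Step 3: closing the estimate.* Apply Lemma 2.1 to $y^{k-2},y^{k-1},y^k$ for $l+2\le k\le K$. At the two ends of the window, use $\|\dot f^k\|\le t\|\dot y^k\|$. Together with (10), this gives
$$[\dot f]\le2\sqrt{tQ_2^F}+t[\dot y]\le2\sqrt{tQ_2^F}+Ct(E_1+[\dot f]+r_l).$$
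By (21), the right side is at most $C_\sigma\sqrt t\,([\dot f]+r_l)$. For $t\le t_\sigma$ small enough, we obtain $[\dot f]\le r_l$, and then $E_1\le C_\sigma r_l$. Since $\|s^K\|=\|\dot v^{K+1}\|\le E_1$ and $\|\dot f^K\|\le[\dot f]$, this proves (19).

*Step 4: the rate.* Averaging the square of (19) over $\lfloor K/2\rfloor\le l<K$ gives
$$Ku_K^2\le C_\sigma\sum_{l\ge\lfloor K/2\rfloor}r_l^2 .$$
The right side is at most $C_\sigma R^2$ and tends to zero. Defining $u_k$ by the same formula for $k\le0$, we also have $u_{-j}\le C_\sigma\nu^{-j/2}R$ for $j\ge0$.

Since $h(1)=0$, we can write $h=(1-z)\tilde h$ for a filter $\tilde h$. Therefore $y-x=(\alpha-\gamma)s-\tilde h\dot f$, where the convolutions now include the history. Consequently,
$$\|w^k\|\le\|s^k\|+t\|x^k-y^k\|\le C\sum_{j\ge0}\nu^ju_{k-j}.$$
Both conclusions follow by splitting this sum at $j=k/2$. ∎

## 4. Necessity and the Classification Theorem

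### 4.1 Planar test problems

Identify $\mathbb R^2$ with $\mathbb C$. Let $\eta T$ and $\eta F$ be multiplication by $\tau$ and $\varphi$, where $\operatorname{Re}\tau\ge0$ and $\operatorname{Re}\varphi\ge0$. Start (FS) from $v^0=1$ with zero history, so that $R=1$ for $x^\star=0$. As before, $h:=\alpha-\beta-\gamma+\delta$.

**Lemma 4.1.** *The series $X(z):=\sum_kx^kz^k$ satisfies*
$$\chi X=1+(\delta-\beta)\varphi, \tag{22}$$
*where*
$$\chi:=(1-z)\Delta+z(\tau+\varphi+\tau\varphi h),\qquad\Delta:=(1+\alpha\tau)(1+\delta\varphi)-\beta\gamma\tau\varphi .$$
*For small $\tau,\varphi$, the function $\chi$ has a zero $z_0$ with*
$$\log z_0=(\tau+\varphi)\Big(1-(a-\tfrac12)\tau-(b-\tfrac12)\varphi+\mathcal O(|\tau|^2+|\varphi|^2)\Big). \tag{23}$$
*If $|z_0|<1$, then $\limsup_k|x^k|^{1/k}>1$.*

*Proof.* The generating series of $x^k,y^k,v^k$ satisfy
$$(1+\alpha\tau)X+\beta\varphi Y=V,\qquad\gamma\tau X+(1+\delta\varphi)Y=V,\qquad(1-z)V=1-z(\tau X+\varphi Y).$$
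Elimination gives (22).

At $\tau=\varphi=0$ we have $\chi=1-z$, so the implicit function theorem gives a holomorphic root $z_0(\tau,\varphi)$ near $1$. It equals $1$ when $\tau+\varphi=0$, and hence $z_0-1=\mathcal O(|\tau+\varphi|)$. The equation $\chi(z_0)=0$ then reads
$$1-1/z_0=(\tau+\varphi)\big(1-a\tau-b\varphi+\mathcal O(|\tau|^2+|\varphi|^2)\big),$$
which implies (23).

For small $\varphi$, the right side of (22) has modulus at least $1/2$ on the closed unit disc. If $|z_0|<1$, the radius of convergence of $X$ is therefore at most $|z_0|$. ∎

### 4.2 The classification

**Theorem 4.1.** *Consider any method of the form (FS).*

*(a) It solves the two unsplit classes, $F=0$ and $T=0$, if and only if (S) holds.*

*(b) It solves all instances of (NI) if and only if (S) holds and $a=b$.*

*(c) Suppose (S) holds and $a\ne b$. Then it solves all instances with $\sigma$-angle-bounded $T$, with $t_0=c/\sqrt\sigma$. Conversely, for every $\eta,L>0$ and every $\sigma\ge C\max\{1,(\eta L)^{-2}\}$, there is a linear instance in $\mathbb R^2$ with $\sigma$-angle-bounded $T$ on which $\limsup_k\|x^k\|^{1/k}>1$.*

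*(d) In the convergent cases of (b) and (c), for sufficiently small $\eta L$, the iterates converge to a solution and the last-iterate bounds of Theorem 3.2 hold.*

**Remark 4.1.** All counterexamples below are linear maps or linear relations in the plane. Thus a method that solves the planar linear problems also solves every nonlinear monotone inclusion in every dimension, after possibly reducing $t_0$. The criterion involves only $\alpha$ and $\delta$. Once (8) holds, the coupling filters $\beta$ and $\gamma$ affect only the constants.

*Proof of Theorem 4.1.* The positive statements in (b), (c), and (d) are Theorems 3.1 and 3.2. For sufficiency in (a), the operator $T=0$ is $1$-angle-bounded, and the case $F=0$ follows from (11). It remains to pr$\text{}$ove the negative statements.

*Necessity of $b>1/2$ and $a>1/2$.* Suppose the method solves the class $T=0$ and $b\le1/2$. Take $\tau=0$ and $\varphi=i\theta$ with $\theta\downarrow0$. By (23), $\log|z_0|\le C\theta^3$. By (9) and Lemma 4.1, $|z_0|\ge1$.

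Let $z_1:=(1-\theta^3)z_0/|z_0|$. Then $|\chi(z_1)|\le C\theta^3$, so $|X(z_1)|\ge c\theta^{-3}$ by (22). The Cauchy–Schwarz inequality gives
$$\eta^2\sum_k|w^k|^2=\theta^2\sum_k|x^k|^2\ge\theta^2(1-|z_1|^2)|X(z_1)|^2\ge c/\theta .$$
This contradicts (9). The same argument with $\tau=i\theta$ and $\varphi=0$ shows that solving the class $F=0$ requires $a>1/2$.

*Necessity of $a_{\min}>1/2$.* Suppose $\operatorname{Re}\alpha(z_2)\le1/2$ for some $z_2\ne1$ on the unit circle. Put $G(z):=\alpha(z)+z/(1-z)$ and $g:=-G(z_2)$. Then $\operatorname{Re}g=\frac12-\operatorname{Re}\alpha(z_2)\ge0$.

Take $\eta=1$, $F=0$, and $T=(g\mathbb I)^{-1}$, which is maximally monotone even when $g=0$. Since $x^k=g\xi^k$, we find
$$\sum_kw^kz^k=\frac1{(1-z)(g+G(z))}.$$
This function has a pole at $z_2$, so its coefficients are not square summable. This completes (a).

*Divergence when $a\neq b$.* Fix $c_*>0$ with $c_*(b-\frac12)\le\frac12$ and $c_*|a-b|\le1$. For $u>0$, set
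$$\theta:=-c_*(a-b)u,\qquad\mu:=\tfrac14c_*(a-b)^2u^2,\qquad\tau:=\mu+iu,\qquad\varphi:=i(\theta-u).$$
Taking real parts in (23), we get
$$\log|z_0|=\mu+\theta\big((a-b)u+(b-\tfrac12)\theta\big)+\mathcal O(u^3)\le-\mu+\mathcal O(u^3).$$
This is negative for $u\le u_0$, where $u_0$ depends only on the method.

Choose $u:=\min\{u_0,\eta L/2\}$. Then $|\varphi|\le2u\le\eta L$, so $F$ is $L$-Lipschitz. By (3) with $M=|\tau|/\mu$, the operator $T$ is $(C/u^2)$-angle-bounded. Lemma 4.1 proves the converse in (c), and with it the necessity of $a=b$ in (b). ∎

**Remark 4.2.** Condition (S) reproduces two thresholds that were found by unrelated arguments: $\vartheta<1/3$ for inertia [2, 15] and $\omega<3$ for GR [21]. For GR we have $a-b=1$, so no choice of its parameters makes it converge for every maximally monotone $T$. For angle-bounded $T$, part (d) answers the last-iterate question of [22] for all $1<\omega<3$ and sufficiently small stepsizes.

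## 5. The Two-Resolvent Extragradient Method

### 5.1 One-iteration analysis

The extragradient method for (NI) is
$$y^k=J_{\eta T}(x^k-\eta Fx^k),\qquad x^{k+1}=J_{\eta T}(x^k-\eta Fy^k). \tag{EG2}$$
Let $\zeta^k\in Ty^k$ and $\xi^{k+1}\in Tx^{k+1}$ be supplied by the two resolvents. In this section, $t:=\eta L$, $R:=\|x^0-x^\star\|$, and $c,C$ are absolute constants.

**Lemma 5.1.** *Let $d^k:=x^k-y^k$ and $t\le1$. Then $\eta\|w^{k+1}\|\le3\|d^k\|$. If $T$ is $\sigma$-angle-bounded, then*
$$\|x^{k+1}-x^\star\|^2\le\|x^k-x^\star\|^2-\Big(1-\frac{\sigma^2t^2}{2\sigma-1}\Big)\|d^k\|^2. \tag{24}$$
*For every maximally monotone $T$, if $t\le1/4$, then*
$$\|x^{k+1}-x^\star\|^2\le(1+6t^4)\|x^k-x^\star\|^2-\tfrac14\|d^k\|^2. \tag{25}$$

*Proof.* Normalize as in Theorem 3.1. Drop the index $k$, and write $+$ for $k+1$. Let $g:=x^+-y$ and $h:=Fx-Fy$. Then $\xi^+-\zeta=h-g$, and nonexpansiveness of the resolvent gives $\|g\|\le\|h\|\le t\|d\|$. The residual bound follows from $w^+=d-g+Fx^+-Fy$.

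Since $x-x^+=d-g=Fy+\xi^+$, expanding the square gives
$$\|x^+\|^2=\|x\|^2-\|d\|^2+\|g\|^2-2\langle Fy,y\rangle-2\langle\xi^+,y\rangle. \tag{26}$$
Here $\langle Fy,y\rangle\ge0$. Under (1), $-\langle\xi^+,y\rangle\le\sigma\langle h-g,g\rangle$. Thus (24) follows from
$$2\sigma\langle h,g\rangle-(2\sigma-1)\|g\|^2\le\frac{\sigma^2}{2\sigma-1}\|h\|^2 .$$

For general $T$, the inequality $\langle\xi^+,x^+\rangle\ge0$ gives $-\langle\xi^+,y\rangle\le\langle d-g-Fy,g\rangle$. Hence (26) yields
$$\begin{aligned}
\|x^+\|^2&\le\|x\|^2-\|d-g\|^2-2\langle Fy,g\rangle\\
&\le\|x\|^2-\big((1-t)^2-2t^2\big)\|d\|^2+2t^2\|x\|\|d\| .
\end{aligned}$$
For $t\le1/4$, we have $(1-t)^2-2t^2\ge7/16$. Also $2t^2\|x\|\|d\|\le\frac3{16}\|d\|^2+6t^4\|x\|^2$. This proves (25). ∎

### 5.2 Convergence analysis

**Theorem 5.1.** *The following statements hold for (EG2).*

*(a) If $T$ is $\sigma$-angle-bounded and $t<\sqrt{2\sigma-1}/\sigma$, then $\{x^k\}$ converges to a solution, and*
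$$\sum_{k\ge1}\|w^k\|^2\le\frac{9R^2}{\eta^2\big(1-\sigma^2t^2/(2\sigma-1)\big)}.$$

*(b) For every $t>0$ and $\sigma\ge C\max\{1,t^{-2}\}$, there is a linear instance in $\mathbb R^4$ with $\sigma$-angle-bounded $T$ on which $\|x^k\|$ grows geometrically.*

*(c) For $t\le1/4$ and $K\ge1$, the worst case of $\min_{1\le k\le K}\|w^k\|$ over all instances of (NI) is*
$$\Theta\Big(\frac R{\eta\sqrt K}+\eta L^2R\Big).$$
*The best worst-case guarantee over all constant stepsizes, even when they depend on $K$, is $\Theta(LRK^{-1/4})$.*

*Proof.* (a) Sum (24) and use the residual bound. The iterates are bounded and $w^k\to0$, so some subsequence converges to a solution. By (24), the distance to that solution is nonincreasing, so the whole sequence converges.

(b) Work in $\mathbb C^2$. For small $u>0$, let $\theta:=u^2/4$ and $\mu:=u^4/64$, and set
$$\eta T=\begin{pmatrix}\mu&-u\\u&1-2i\end{pmatrix},\qquad\eta F=\begin{pmatrix}i\theta&u\\-u&0\end{pmatrix},\qquad D:=\eta(F+T)=\begin{pmatrix}\mu+i\theta&0\\0&1-2i\end{pmatrix}.$$
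The matrix $\eta F$ is skew-Hermitian, with norm at most $2u$. The Hermitian part of $\eta T$ is $\operatorname{diag}(\mu,1)$. Thus (3) applies with $M=8/u+\sqrt5$, and $T$ is $(C/u^2)$-angle-bounded.

With $J:=J_{\eta T}$, the iteration matrix is $A=\mathbb I-HD$, where $H:=J-J(\eta F)J$. Put $B:=(1+i)/4$. Direct inversion gives
$$J_{11}=1-Bu^2+\mathcal O(u^4),\qquad J_{12}=-J_{21}=Bu+\mathcal O(u^3),\qquad J_{22}=B+\mathcal O(u^2).$$
Therefore
$$\begin{gathered}
H_{11}=1-i\theta+Bu^2+\mathcal O(u^4)=1+u^2/4+\mathcal O(u^4),\\
H_{12}=\mathcal O(u^3),\qquad H_{21}=\mathcal O(u),\qquad H_{22}=B+\mathcal O(u^2).
\end{gathered}$$
It follows that $A_{12}A_{21}=\mathcal O(u^6)$ and $A_{22}=B+\mathcal O(u^2)$. Since $B\ne1$, the matrix $A$ has an eigenvalue
$$\lambda=1-(\mu+i\theta)(1+u^2/4)+\mathcal O(u^6),\qquad|\lambda|^2=1-2\mu+\theta^2+\mathcal O(u^6)=1+\frac{u^4}{32}+\mathcal O(u^6).$$
So $|\lambda|>1$ for $u\le u_0$, where $u_0$ is an absolute constant. Choose $u:=\min\{u_0,t/2\}$, and let $x^0$ be a corresponding eigenvector.

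(c) Let $K':=\min\{K,\lfloor t^{-4}\rfloor\}$. By (25), $\|x^k-x^\star\|^2\le e^6R^2$ for $k\le K'$. Summing (25) then gives $\sum_{k<K'}\|d^k\|^2\le CR^2$. Hence
$$\min_{1\le k\le K}\|w^k\|\le\frac{CR}{\eta\sqrt{K'}}\le\frac{CR}\eta\big(K^{-1/2}+t^2\big).$$

For the lower bound, let $t\le1$. The instance in (b) has $\|w^k\|\ge\theta R/\eta\ge c\,\eta L^2R$ for all $k$. The planar instance $F=0$, $\eta T=i/\sqrt K$ has, for $k\le K$,
$$\|w^k\|=\frac{(1+1/K)^{-k/2}R}{\eta\sqrt K}\ge\frac{e^{-1/2}R}{\eta\sqrt K}.$$
Together they give the lower bound $cLR\,(t+1/(t\sqrt K))\ge cLRK^{-1/4}$.

For $t\ge1$, the instance $T=0$, $F=iL$ multiplies $\|x^k\|^2$ by $1-t^2+t^4\ge1$ at each step, so $\|w^k\|\ge LR$. Finally, $t=K^{-1/4}/4$ attains the order $LRK^{-1/4}$. ∎

**Remark 5.1.** Popov's variant [18] replaces $Fx^k$ by $Fy^{k-1}$ in (EG2), and it also diverges on some problem for every stepsize. With $\eta T=\tau$ and $\eta F=\varphi$ in the plane, it has solutions proportional to $\lambda^k$ whenever
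$$((1+\tau)\lambda-1)(1+\tau+\varphi/\lambda)+\varphi=0 .$$
For $\tau=iu$, $\varphi=i(\theta-u)$, and $u=t/2$, one root is $\lambda=1-i\theta\frac{1+\tau}{1+\tau+\tau^2}+\mathcal O_u(\theta^2)$. The quotient has imaginary part $-u^3/|1+\tau+\tau^2|^2\ne0$. Hence $|\lambda|>1$ for all small $\theta$ of one sign.

## 6. Conclusion and Further Remarks

The division among the methods surveyed in [22] is real. For frugal methods that solve the two unsplit problems, it is decided by the single equality $a=b$. Methods that violate it need a restriction on $T$, and angle-boundedness supplies one at a stepsize cost of exact order $1/\sqrt\sigma$. Within this class, and for small stepsizes, convergence and both sublinear rates can be certified from the coefficients alone.

Three questions remain. The first is to extend the classification to several evaluations per iteration. The second is whether the last-iterate bound holds on the whole range $\eta L\le c/\sqrt\sigma$. The third is whether the anchored methods of [22] admit a similar criterion for the rate $\mathcal O(1/k)$.
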